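# A short proof of the optimality conditions for weak efficiency in vector optimization with composed convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Boţ, Hodrea and Wanka used conjugate functions to characterize the weakly efficient solutions of a finite-dimensional convex problem with cone constraints. Its objectives are composed convex functions, finite on the feasible set, and a relative interior constraint qualification is assumed. We prove their theorem, under the same hypotheses, by separating the origin from one convex set. The proof uses no scalarization theorem, no duality theorem and no sum or chain rule. Their scalar and vector duality theorems follow from the same construction.

**MSC:** 90C29, 49N15, 90C46

**Keywords:** weak efficiency • composed convex functions • proper separation • conjugate duality

## 1. Introduction

Optimality conditions for a convex problem are often obtained by constructing a conjugate dual and examining what a zero duality gap means. Boţ, Hodrea and Wanka [2] did this for the vector minimization of $(f_1\circ F_1,\dots,f_k\circ F_k)^T$ under a cone constraint. Their main result, [2, Theorem 3.5], describes weak efficiency by conditions in which the outer functions, the inner functions and the constraint function are conjugated separately. Its necessity part requires a relative interior constraint qualification, but no closedness of sets, cones or functions. Their strong vector duality theorem is derived from it.

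The proof in [2] rests on three theorems: linear scalarization, the strong Fenchel-Lagrange duality theorem of [1], and the formula for the conjugate of a sum [8, Theorem 16.4]. Each has its own separation argument behind it. The proof also rewrites the scalarized problem twice, computes two duals and shows that they agree.

The scalar calculus of composed convex functions has since been simplified. Burke, Hoheisel and Nguyen [3] derive it, for closed cones, from the same sum formula and a description of the relative interior of a cone epigraph. Vielma [9] dispenses with the cones by using perturbation duality, and obtains exact formulas for closed perturbation functions under qualification conditions. To pass from either calculus to the conditions of [2], one still applies scalarization and a sum rule.

Our aim is to reach these conditions with a single separation. Three observations make this possible.

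1. If each function receives its own variable, the optimality conditions say, apart from complementary slackness, that one point minimizes a sum of functions of independent variables.
2. If the separating functional gives no weight to the objectives, then it vanishes on the constraint cone. Its composition with the constraint map is then affine, which leads at once to a contradiction. No relative interior of an image or an epigraph has to be computed.
3. If one starts from a minimal family of objectives for which the given point is weakly efficient, then every weight is positive. One may therefore divide by the weights, and no preliminary scalarization is needed.

The ingredients have precedents, and what we contribute is the proof obtained by combining them. The auxiliary variables $y_i$ below are those of [2]; see also [10] for multiple compositions. Copying the variable $x$ is the classical device behind Lagrangean decomposition [6] and behind the derivation of Fenchel duality from Lagrange duality. Lemma 2.1 is a theorem of the alternative in the tradition of [4, 5], and we do not claim its statement as new: for one objective it is Lagrange duality under the qualification of [1]. Its proof adapts to cones the treatment of affine constraints in [8, Theorem 21.2]. The study of weak efficiency through subfamilies of objectives goes back at least to [7]; see also [11].

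Section 2 fixes notation and proves the one lemma we need. Section 3 contains the main theorem, Theorem 3.2, and the duality statements. Section 4 recovers the special cases and the refinement for affine constraints given in [2].

## 2. Preliminary notions and results

Convex cones contain $0$. They need not be closed or pointed, and their interior may be empty. For such a cone $Q$ we write $a\leqq_Q b$ if $b-a\in Q$, and we put $Q^*=\{\gamma:\gamma^Tc\ge0\text{ for all }c\in Q\}$. A function $h$ is *$Q$-increasing* if $a\leqq_Q b$ implies $h(a)\le h(b)$. A map $G$ on a convex set $Z$ is *$Q$-convex* if

$$G(\theta a+(1-\theta)b)\leqq_Q\theta G(a)+(1-\theta)G(b)\qquad(a,b\in Z,\ \theta\in[0,1]).$$

In that case $\gamma^TG$ is convex for each $\gamma\in Q^*$. We use the notation

$$\operatorname{dom}(h)=\{x:h(x)<+\infty\},\qquad h_X^*(p)=\sup_{x\in X}\{p^Tx-h(x)\},$$

and omit the subscript $X$ when $X$ is the whole space.

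We need two immediate properties of the relative interior, denoted $\operatorname{ri}$. The first is that it commutes with finite Cartesian products. The second is the following.

**(R)** *A nonnegative concave function $\psi$ on a convex set $S$ that vanishes at some $s'\in\operatorname{ri}(S)$ vanishes on all of $S$.*

Indeed, given $s\in S$, prolong the segment from $s$ to $s'$ to write $s'=\theta s+(1-\theta)s''$ with $s''\in S$ and $0<\theta<1$. Then $0=\psi(s')\ge\theta\psi(s)\ge0$.

The only theorem quoted in the proofs of Sections 2 and 3 is the separation of a point from a convex set.

**Theorem 2.1 (cf. [8, Theorems 11.1 and 11.3]).** *If $C\subseteq\mathbb R^N$ is nonempty and convex and $0\notin C$, then some linear functional is nonnegative on $C$ and positive at a point of $C$.*

**Lemma 2.1.** *Let $Z\subseteq\mathbb R^d$ be convex and let $Q\subseteq\mathbb R^s$ be a convex cone. Let $\varphi:Z\to\mathbb R^l$ have convex components and let $G:Z\to\mathbb R^s$ be $Q$-convex. Assume that $G(w')\in-\operatorname{ri}(Q)$ for some $w'\in\operatorname{ri}(Z)$, and that the system*

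$$w\in Z,\qquad G(w)\leqq_Q0,\qquad\varphi_i(w)<0\quad(i=1,\dots,l)$$

*has no solution. Then there are $\lambda\in\mathbb R^l_+\setminus\{0\}$ and $\gamma\in Q^*$ such that $\lambda^T\varphi+\gamma^TG\ge0$ on $Z$.*

**Proof.** The set

$$C=\{(\varphi(w)+r,\ G(w)+c):\ w\in Z,\ r\in\operatorname{int}(\mathbb R^l_+),\ c\in Q\}$$

is nonempty and convex, and $0\notin C$. Let $(\lambda,\gamma)$ represent the functional given by Theorem 2.1. Letting $r_i\to+\infty$ gives $\lambda_i\ge0$, and scaling $c$ gives $\gamma\in Q^*$. Taking $c=0$ and $r\to0$ gives the asserted inequality.

Suppose that $\lambda=0$. Then $\psi(w,c)=\gamma^T(G(w)+c)$ is nonnegative on $Z\times Q$ and positive somewhere. The affine function $\psi(w',\cdot)$ vanishes at $-G(w')\in\operatorname{ri}(Q)$, hence on $Q$ by (R). Thus $\psi(w',0)=0$ and $\gamma^Tc=0$ for all $c\in Q$. In particular $-\gamma\in Q^*$, so $\psi(\cdot,0)$ is concave. By (R) again, it vanishes on $Z$. Therefore $\psi(w,c)=\psi(w,0)+\gamma^Tc=0$ on $Z\times Q$, a contradiction. □

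## 3. The composite multiobjective problem

We first state the problem and separate its variables. The optimality conditions come next, and the vector dual is treated last.

### 3.1. The general framework

The hypotheses are those of [2]. The set $X\subseteq\mathbb R^n$ is nonempty and convex, $K\subseteq\mathbb R^m$ is a convex cone, and $g:\mathbb R^n\to\mathbb R^m$ is $K$-convex. For $i=1,\dots,k$ we are given a convex cone $K_i\subseteq\mathbb R^{n_i}$, a $K_i$-convex map $F_i:\mathbb R^n\to\mathbb R^{n_i}$, and a proper, convex, $K_i$-increasing function $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$. With $\Phi_i=f_i\circ F_i$, the problem is

$$(P)\qquad\operatorname*{v-min}_{x\in\mathcal A}\ (\Phi_1(x),\dots,\Phi_k(x))^T,\qquad\mathcal A=\{x\in X:g(x)\leqq_K0\}.$$

Throughout, $\mathcal A$ is nonempty and every $\Phi_i$ is finite on $\mathcal A$. The constraint qualification, assumed only where stated, is

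$$(CQ)\qquad\exists x'\in\operatorname{ri}(X):\quad g(x')\in-\operatorname{ri}(K),\quad F_i(x')\in\operatorname{ri}(\operatorname{dom}(f_i))-\operatorname{ri}(K_i)\quad(i=1,\dots,k).$$

**Definition 3.1.** Let $\emptyset\ne I\subseteq\{1,\dots,k\}$. A point $\bar x\in\mathcal A$ is *weakly efficient for $I$* if no $x\in\mathcal A$ satisfies $\Phi_i(x)<\Phi_i(\bar x)$ for all $i\in I$. When $I=\{1,\dots,k\}$, it is a *weakly efficient solution* of $(P)$.

For a nonempty index set $I$, introduce the variable $w=(x,(y_i,z_i)_{i\in I})$ and put

$$Z_I=X\times\prod_{i\in I}\big(\operatorname{dom}(f_i)\times\mathbb R^n\big),\qquad Q_I=K\times\prod_{i\in I}\big(K_i\times\{0\}\big),$$

$$G_I(w)=\Big(g(x),\ \big(F_i(z_i)-y_i,\ x-z_i\big)_{i\in I}\Big).$$

The map $G_I$ is $Q_I$-convex, and the following three properties hold.

**(S1)** If $w\in Z_I$ and $G_I(w)\leqq_{Q_I}0$, then $x\in\mathcal A$ and $\Phi_i(x)\le f_i(y_i)$ for $i\in I$. This is because $z_i=x$ and $f_i$ is $K_i$-increasing.

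**(S2)** If $x\in\mathcal A$, then $e(x)=(x,(F_i(x),x)_{i\in I})$ lies in $Z_I$, and $G_I(e(x))=(g(x),0)\leqq_{Q_I}0$.

**(S3)** Under $(CQ)$, some $w'\in\operatorname{ri}(Z_I)$ satisfies $G_I(w')\in-\operatorname{ri}(Q_I)$. Take $w'=(x',(y_i',x')_{i\in I})$, where $y'_i\in\operatorname{ri}(\operatorname{dom}(f_i))$ and $F_i(x')-y_i'\in-\operatorname{ri}(K_i)$.

### 3.2. Optimality conditions for weak efficiency

Let $\lambda\in\mathbb R^k_+\setminus\{0\}$ and take $I=I_\lambda:=\{i:\lambda_i>0\}$. By a *multiplier for $\lambda$* we mean a family $(q,p,\beta)$ with $q\in K^*$, $p_i\in\mathbb R^n$ and $\beta_i\in K_i^*$ for $i\in I_\lambda$. Since $\lambda_i>0$ on $I$, the elements of $Q_I^*$ are exactly the vectors $\gamma=(q,(\lambda_i\beta_i,\lambda_ip_i)_{i\in I})$ formed from multipliers.

Sorting the Lagrangian $L(w)=\sum_{i\in I}\lambda_if_i(y_i)+\gamma^TG_I(w)$ by variables gives

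$$L(w)=\sum_{i\in I}\lambda_i\big[f_i(y_i)-\beta_i^Ty_i\big]+\sum_{i\in I}\lambda_i\big[\beta_i^TF_i(z_i)-p_i^Tz_i\big]+\Big[q^Tg(x)+\sum_{i\in I}\lambda_ip_i^Tx\Big].\tag{1}$$

The brackets depend on independent variables, and the infimum of each is by definition the negative of a conjugate. Hence

$$d_\lambda(q,p,\beta):=\inf_{Z_I}L=-\sum_{i\in I}\lambda_if_i^*(\beta_i)-\sum_{i\in I}\lambda_i(\beta_i^TF_i)^*(p_i)-(q^Tg)_X^*\Big(-\sum_{i\in I}\lambda_ip_i\Big).$$

By (S2), every $x\in\mathcal A$ satisfies

$$d_\lambda(q,p,\beta)\ \le\ L(e(x))=\sum_{i\in I}\lambda_i\Phi_i(x)+q^Tg(x)\ \le\ \sum_{i\in I}\lambda_i\Phi_i(x).\tag{2}$$

Maximizing $d_\lambda$ over the multipliers is the scalar dual problem $(D_\lambda)$ of [2], so (2) is weak scalar duality. We record strong scalar duality too, although the main theorem will not use it.

**Theorem 3.1 ([2, Theorem 3.4]).** *Assume $(CQ)$ and let $\lambda\in\mathbb R^k_+\setminus\{0\}$. Then $d_\lambda$ attains its maximum over the multipliers for $\lambda$, and this maximum equals $\mu=\inf_{x\in\mathcal A}\sum_{i\in I_\lambda}\lambda_i\Phi_i(x)$.*

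**Proof.** If $\mu=-\infty$, every multiplier is optimal by (2). Otherwise take $I=I_\lambda$. By (S1) and (S3), Lemma 2.1 applies to $Z_I,Q_I,G_I$ and the single function $\varphi(w)=\sum_{i\in I}\lambda_if_i(y_i)-\mu$. After division by the positive weight of $\varphi$, it gives a multiplier with $L\ge\mu$ on $Z_I$. The claim now follows from (2). □

We come to the main theorem.

**Theorem 3.2 ([2, Theorem 3.5]).**

*(a) Assume $(CQ)$. For every weakly efficient solution $\bar x$ of $(P)$ there are $\lambda\in\mathbb R^k_+\setminus\{0\}$ and a multiplier $(q,p,\beta)$ for $\lambda$ such that*

- *(i)* $f_i(F_i(\bar x))+f_i^*(\beta_i)-\beta_i^TF_i(\bar x)=0$ *for* $i\in I_\lambda$;
- *(ii)* $\beta_i^TF_i(\bar x)+(\beta_i^TF_i)^*(p_i)-p_i^T\bar x=0$ *for* $i\in I_\lambda$;
- *(iii)* $q^Tg(\bar x)+(q^Tg)_X^*\big(-\sum_{i\in I_\lambda}\lambda_ip_i\big)+\sum_{i\in I_\lambda}\lambda_ip_i^T\bar x=0$;
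- *(iv)* $q^Tg(\bar x)=0$.

*(b) Conversely, let $\bar x\in\mathcal A$ satisfy (i)–(iv) for some $\lambda\in\mathbb R^k_+\setminus\{0\}$ and some multiplier for $\lambda$. Then $\bar x$ is a weakly efficient solution of $(P)$, whether or not $(CQ)$ holds.*

**Proof.** Conditions (i)–(iii) say that $e(\bar x)$ minimizes each bracket in (1). This means that the first inequality in (2) is an equality at $\bar x$. Condition (iv) says the same of the second inequality. Thus (i)–(iv) together are equivalent to

$$d_\lambda(q,p,\beta)\ge\sum_{i\in I_\lambda}\lambda_i\Phi_i(\bar x).\tag{3}$$

(a) Among the nonempty index sets for which $\bar x$ is weakly efficient, choose $I$ minimal under inclusion. By (S1) and (S3), Lemma 2.1 applies to $Z_I,Q_I,G_I$ and the functions $\varphi_i(w)=f_i(y_i)-\Phi_i(\bar x)$, $i\in I$. It gives weights $\lambda_i\ge0$, not all zero, and $\gamma\in Q_I^*$ with

$$\sum_{i\in I}\lambda_if_i(y_i)+\gamma^TG_I(w)\ge\sum_{i\in I}\lambda_i\Phi_i(\bar x)\qquad(w\in Z_I).\tag{4}$$

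Put $\lambda_i=0$ for $i\notin I$. Taking $w=e(x)$ in (4) and using (S2), we get $\sum_i\lambda_i\Phi_i(x)\ge\sum_i\lambda_i\Phi_i(\bar x)$ for every $x\in\mathcal A$. So $\bar x$ is weakly efficient for the nonempty set $I_\lambda\subseteq I$, and minimality forces $I_\lambda=I$. Therefore $\gamma$ is formed from a multiplier for $\lambda$, the left side of (4) is $L(w)$, and (3) holds.

(b) By (2) and (3), $\bar x$ minimizes $\sum_{i\in I_\lambda}\lambda_i\Phi_i$ on $\mathcal A$. Hence no feasible point strictly improves all the objectives. □

**Remark 3.1.** The minimal choice of $I$ cannot simply be dropped. Take $X=\mathbb R$, $K=\mathbb R_+$, $g(x)=-x$, and $K_i=\{0\}$, $F_i(x)=x$ for $i=1,2$. Let $f_1(y)=y$, and let $f_2(y)=-\sqrt y$ with domain $\mathbb R_+$. Then $(CQ)$ holds and $\bar x=0$ is weakly efficient.

For $I=\{1,2\}$, inequality (4) holds with $\lambda=(1,0)^T$ and $\gamma=(0,(1,1),(-1,-1))$, since it reduces to $y_2\ge0$. Here $q=0$, whereas (i)–(iii) for this $\lambda$ force $\beta_1=p_1=q=1$. So the part of $\gamma$ belonging to an objective of weight zero cannot just be discarded. Minimality ensures that there is no such part.

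### 3.3. The vector dual of (P)

The dual introduced in [2] is

$$(D)\qquad\operatorname*{v-max}_{b\in\mathcal B}\ (h_1(b),\dots,h_k(b))^T.$$

Here $\mathcal B$ consists of the tuples $b=(\lambda,q,p,\beta,t)$ with $\lambda\in\mathbb R^k_+\setminus\{0\}$, $q\in K^*$, $p_i\in\mathbb R^n$ and $\beta_i\in K_i^*$ for $i=1,\dots,k$, and $t\in\mathbb R^k$ with $\lambda^Tt=0$. Writing $|\lambda|=\sum_i\lambda_i$, the objectives are

$$h_i(b)=-f_i^*(\beta_i)-(\beta_i^TF_i)^*(p_i)-\frac1{|\lambda|}(q^Tg)_X^*\Big(-\sum_{j\in I_\lambda}\lambda_jp_j\Big)+t_i.$$

A point $\bar b\in\mathcal B$ is *weakly efficient* for $(D)$ if no $b\in\mathcal B$ satisfies $h_i(b)>h_i(\bar b)$ for all $i$. None of the conjugates takes the value $-\infty$. For arbitrary $t\in\mathbb R^k$ we therefore have, in $\mathbb R\cup\{-\infty\}$,

$$\sum_{i\in I_\lambda}\lambda_ih_i(b)=d_\lambda(q,p,\beta)+\lambda^Tt.\tag{5}$$

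**Theorem 3.3 (Weak vector duality, [2, Theorem 3.6]).** *For all $x\in\mathcal A$ and $b\in\mathcal B$, at least one index $i$ satisfies $h_i(b)\le\Phi_i(x)$.*

**Proof.** By (5) and (2), $\sum_{i\in I_\lambda}\lambda_ih_i(b)\le\sum_{i\in I_\lambda}\lambda_i\Phi_i(x)$. □

**Theorem 3.4 (Strong vector duality, [2, Theorem 3.7]).** *Assume $(CQ)$. For every weakly efficient solution $\bar x$ of $(P)$, the dual $(D)$ has a weakly efficient solution $\bar b$ with $h_i(\bar b)=\Phi_i(\bar x)$ for $i=1,\dots,k$.*

**Proof.** Take $\lambda$ and $(q,p,\beta)$ from Theorem 3.2(a). The conjugates in (i)–(iii) are finite, and $d_\lambda(q,p,\beta)=\sum_{i\in I_\lambda}\lambda_i\Phi_i(\bar x)$.

As in [2], we complete the multiplier at the indices $i\notin I_\lambda$. For such an $i$, consider the problem with the single objective $\Phi_i$ and with $X$ replaced by $\{x'\}$, where $x'$ comes from $(CQ)$. It satisfies $(CQ)$, and its only feasible point is weakly efficient. Theorem 3.2(a) therefore provides $\beta_i\in K_i^*$ and $p_i\in\mathbb R^n$ for which $f_i^*(\beta_i)$ and $(\beta_i^TF_i)^*(p_i)$ are finite.

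The equations $h_i(\lambda,q,p,\beta,t)=\Phi_i(\bar x)$, $i=1,\dots,k$, now define a vector $t\in\mathbb R^k$, and (5) gives $\lambda^Tt=0$. Thus $\bar b=(\lambda,q,p,\beta,t)\in\mathcal B$. It is weakly efficient by Theorem 3.3. □

## 4. Special cases

This section checks that the remaining assertions of [2] on optimality and duality are also covered.

### 4.1. Linear inner functions

Let $F_i(x)=A_ix$ for matrices $A_i$, and let $K_i=\{0\}$. Every proper convex $f_i$ is then $K_i$-increasing, and the condition on $F_i$ in $(CQ)$ becomes $A_ix'\in\operatorname{ri}(\operatorname{dom}(f_i))$. The value $(\beta_i^TF_i)^*(p_i)$ is $0$ if $p_i=A_i^T\beta_i$ and $+\infty$ otherwise. Substituting $p_i=A_i^T\beta_i$ in Theorems 3.2–3.4 gives [2, Theorems 4.1–4.3]. Taking every $A_i$ to be the identity gives [2, Theorems 4.4–4.6], where for a general cone the condition $q\in\mathbb R^m_+$ in [2, Theorem 4.4] is to be read as $q\in K^*$.

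### 4.2. Affine inequality constraints

For $K=\mathbb R^m_+$, it is noted in [2, Remark 4.1] that affine constraints need not hold strictly at $x'$. Our argument gives this as well if Theorem 2.1 is replaced by its polyhedral version, which is contained in [8, Theorem 20.2]: *if a nonempty polyhedron $M\subseteq\mathbb R^N$ is disjoint from a nonempty convex set $C\subseteq\mathbb R^N$, then some hyperplane separates them and does not contain $C$.*

**Theorem 4.1.** *Let $K=\mathbb R^m_+$ and $J=\{j:g_j\text{ is affine}\}$. Theorems 3.1, 3.2 and 3.4 remain true if the requirement $g(x')\in-\operatorname{ri}(K)$ in $(CQ)$ is replaced by $g_j(x')\le0$ for $j\in J$ and $g_j(x')<0$ for $j\notin J$.*

**Proof.** It suffices to extend Lemma 2.1 to systems with an additional componentwise constraint $a(w)\le0$, where $a$ is affine and $a(w')\le0$. The conclusion then has an additional term $\eta^Ta$ with $\eta\ge0$. The proofs in Section 3 go through with $a(w)=(g_j(x))_{j\in J}$ and with the other components of $G_I$ as $G$.

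Append the coordinate $a(w)$ to the points of the set $C$ in the proof of Lemma 2.1. The resulting convex set misses the polyhedral cone $M=\{(0,0,u):u\le0\}$. Since $M$ is a cone, the quoted theorem gives a functional $(\lambda,\gamma,\eta)$ that is nonpositive on $M$, nonnegative on $C$ and positive somewhere on $C$. Hence $\eta\ge0$. As before, $\lambda\ge0$, $\gamma\in Q^*$ and $\lambda^T\varphi+\gamma^TG+\eta^Ta\ge0$ on $Z$.

If $\lambda=0$, put $\psi(w,c)=\gamma^T(G(w)+c)+\eta^Ta(w)$. Then $0\le\psi(w',-G(w'))=\eta^Ta(w')\le0$. Since $a$ is affine, the same two applications of (R) give $\psi\equiv0$, a contradiction. □

## 5. Conclusions

Under the hypotheses of [2], the weights and all the multipliers attached to a weakly efficient solution can be read off one separating hyperplane. Separate variables turn the optimality conditions into the minimization of the brackets in (1). The constraint qualification prevents all weights from vanishing, and a minimal choice of objectives prevents any one of them from vanishing. Conjugate functions enter only through their definition, both in the optimality conditions and in the duality theorems.
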